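# How Much Can Shaping Help? Exact Exponents for Reactive Learners in Long Compositional Episodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Shaping teaches the parts of a task before the whole. In the teacher–student model of Lee, Sarao Mannelli and Saxe (2024), a task mixes $K$ primitives of dimension $N$, and an episode is rewarded only if all of its $T$ choices are correct. Their training times, derived for $N\to\infty$ at fixed $T$, grow at the exponential rate $2^T$ with or without shaping. We study the same model with $K$ fixed and $T$ proportional to $N$, and prove that shaping then saves an exponential factor.

We find the exact exponents of the optimal training times, with and without shaping, over all *reactive* learners. These may use any architecture and learning rule, but fix their policy before each episode and base each choice on the current input. The original policy gradient rule, with primitives pre-training and tuned weight noise, attains the best exponent over reactive learners and all curricula that mix the primitives at the same episode length. Without weight noise it needs at least $2^{T-o(T)}$ episodes.

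For suitable $K$ and $T/N$, the noisy shaped student learns in $2^{\varepsilon T}$ episodes, while every unshaped learner, reactive or not, needs $2^{(1-\varepsilon)T}$. The base 2 of this speed-up cannot be increased.

## 1. Introduction

An animal that is rewarded only for a long run of correct decisions may never receive a reward. Trainers therefore teach simpler components first. Lee, Sarao Mannelli and Saxe (2024) modelled this practice with a linear composition of $K$ perceptrons trained by policy gradient. They compared *primitives pre-training*, in which each component is learned alone first, with *vanilla training* on the full task. Episodes have the same length $T$ in both curricula, so any benefit comes from composition.

Their estimates of the two training times are

$$
\tau_{\rm curriculum}\sim K2^{T-2}+\tilde P_0^{\,2-T},\qquad
\tau^{(K=2)}_{\rm vanilla}\sim\frac{2^{T-2}}{\eta_w(T-2)\sum_k(V_k^0V_k^*)^2}.
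$$

Here $\eta_w$ is a learning rate, $V^0$ and $V^*$ are the initial and true mixing weights, and $\tilde P_0\ge1/2$ is the accuracy after pre-training. Both times grow with base 2, and both concern one learning rule. This leaves open how large the benefit of shaping can be, and whether a better learner could do without it.

We address these questions when the episode length is proportional to the input dimension. In this regime it pays to search for a policy that is partly aligned with the teacher by chance. Such a policy is exponentially easier to find for one primitive than for a mixture of several.

### Main contributions

All results hold for fixed $K\ge2$ and $T=\lceil\alpha N\rceil$, with $\alpha>0$ fixed and $N\to\infty$. The target uses every primitive. Curricula may vary the mixing weights, but not the episode length or the reward rule.

- We give an exact formula for the optimal exponent of vanilla training over reactive learners. It exceeds the optimal exponent with shaping for every $\alpha$ and every target (Theorems 1 and 5).
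- We find the exact exponent of policy gradient on a primitive as a function of its exponentially small weight noise. With tuned noise, primitives pre-training has the optimal exponent among reactive learners and adaptive curricula (Theorems 2 and 3, Corollary 4).
- We prove separations against unrestricted learners. For large $\alpha$, shaping reduces the training time to essentially its $K$-th root. For large $\alpha$ and sufficiently many equally weighted primitives, it reduces $2^{(1-\varepsilon)T}$ to $2^{\varepsilon T}$. Both gains are optimal in the limit (Corollary 7).

### Related Work

The **RL perceptron** is due to Patel et al. (2023), who also optimise learning rates and episode lengths for its update rule. Lee et al. (2024) introduced the compositional version, and Patel et al. (2026) used it to study multistage training. These works analyse given update rules through differential equations, in the limit of large dimension at fixed $T$.

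Provable benefits of **curriculum learning** are known in other models. Rajaraman et al. (2026) obtain exponentially weaker coverage requirements by composing shorter problems. Chen et al. (2026) find the optimal order of training time over task schedules for population gradient flow in a discrete selector model. Our episodes are never shortened, and our lower bounds range over learning rules as well as schedules. The idea that searching for parts is cheaper than searching for a whole goes back at least to Simon (1962).

**All-or-nothing feedback** was studied in the mistake-bound model by Auer and Long (1999). Ren and Xie (2026) prove an offline lower bound of order $2^T$ when the correct action sequence is arbitrary. In our setting the labels are correlated, and this changes the base. The formula for one primitive is the classical annealed expression for the perceptron (Seung et al., 1992). The formula for a mixture contains a rate–distortion function, as in the guessing problems of Arikan and Merhav (1998).

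**Weight noise** is an established means of exploration (Plappert et al., 2018), and entropy barriers on the sphere appear in tensor PCA (Ben Arous et al., 2020). Our dynamical proofs use drift analysis (Hajek, 1982). Lemma A.1 adapts the dimension-reduction method of Diakonikolas et al. (2021, 2024).

## 2. Compositional Tasks and Learners

We rescale the weights of Lee et al. to unit length. The teacher primitives $w_1^*,\dots,w_K^*$ are independent and uniform on the unit sphere of $\mathbb R^N$.

**Primitives and compositional tasks.** A *task* is a unit vector $u\in\mathbb R^K_{\ge0}$. Its teacher is the unit vector

$$U_u^*=(u_1w_1^*,\dots,u_Kw_K^*)\in\mathbb R^{KN}.$$

An episode presents independent inputs $x_1,\dots,x_T\sim\mathcal N(0,\mathrm{Id}_{KN})$. The learner chooses $y_1,\dots,y_T\in\{\pm1\}$. Its only feedback is a reward $\chi$, which is 1 if $y_t=\operatorname{sign}(U_u^*\cdot x_t)$ for all $t$, and 0 otherwise.

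Primitive $k$ is the task $e_k$. The *target* is a fixed task $v^*$ with all entries positive, and we write $U^*=U^*_{v^*}$. Two unit perceptrons with inner product $\rho$ agree on a random input with probability

$$P(\rho)=1-\frac{\arccos\rho}{\pi}.$$

**Protocols.** A *protocol* is a learner together with a curriculum. Before each episode it selects a task and a policy. It may use all past inputs, choices and rewards, private randomness, and the value of $v^*$. It is *vanilla* if it always selects $v^*$.

A protocol is *reactive* if its policies have the form $y_t=f_t(x_t)$, for arbitrary measurable functions $f_t$ chosen before the episode. Stochastic policies are included, since their randomness can be drawn in advance. Computation and memory between episodes are unlimited. An *unrestricted* protocol may inspect all $T$ inputs before making any choice.

**Learning time.** After $n$ episodes the protocol outputs a classifier, whose error on the target we denote by $\epsilon_g(n)$. Consider deterministic budgets $n=e^{aN+o(N)}$. A protocol

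- is *at chance up to exponent $\tau$* if $\epsilon_g(n)\to1/2$ in probability whenever $a<\tau$;
- *learns within exponent $\tau$* if $\epsilon_g(n)\to0$ in probability whenever $a>\tau$.

**The noisy student.** The student of Lee et al. has unit vectors $w_1,\dots,w_K\in\mathbb R^N$ and a unit context $v\in\mathbb R^K$, initialised independently of the teacher primitives. On the target it plays the perceptron $U=(v_1w_1,\dots,v_Kw_K)$, which is also its output. Put

$$g=(g_1,\dots,g_K)=\frac1T\sum_ty_tx_t,\qquad \mathsf n(z)=\frac z{|z|}.$$

The policy gradient rule with update noise and spherical constraint is

$$
w_k\leftarrow\mathsf n\Big(w_k+\chi\frac{\eta_w}{N}v_kg_k+\frac{\sigma_w}{\sqrt N}\xi_k\Big),\qquad
v\leftarrow\mathsf n\Big(v+\chi\frac{\eta_v}{N}(w_k\cdot g_k)_{k\le K}+\sigma_v\zeta\Big).
\tag{1}
$$

The learning rates $\eta_w,\eta_v$ are arbitrary positive constants. The vectors $\xi_k,\zeta$ are fresh standard Gaussians, added whether or not the episode is rewarded.

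On primitive $k$, the student plays $w_k$ alone and applies the first update with $v_k=1$. The other weights are left untouched. The order parameters are

$$R_k=w_k\cdot w_k^*,\qquad h=v\cdot v^*,\qquad \rho=U\cdot U^*=\sum_kv_kv_k^*R_k.$$

## 3. Learning Exponents in Different Curricula

Two costs govern learning:

$$I(r)=-\tfrac12\log(1-r^2),\qquad c(r)=-\alpha\log P(r).$$

For $r\in[0,1)$, a random unit vector in $\mathbb R^N$ has overlap at least $r$ with a given one with probability $e^{-NI(r)+o(N)}$. A student with overlap $r$ is rewarded with probability $e^{-Nc(r)+O(1)}$. Writing $u\circ r$ for the entrywise product, define

$$
\mathcal E_\alpha(u)=\min_{r\in[0,1)^K}\Big\{\sum_kI(r_k)+c\big(|u\circ r|\big)\Big\},\qquad
\mathcal E_\alpha^{\rm prim}=\min_{r\in[0,1)}\{I(r)+c(r)\}.
\tag{2}
$$

We have $\mathcal E_\alpha^{\rm prim}=\mathcal E_\alpha(e_k)=\min_u\mathcal E_\alpha(u)$; see Appendix D.1. Formula (2) describes a random search among perceptrons. Our first theorem shows that no reactive policy does better.

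**Theorem 1.** *Every reactive protocol whose tasks lie in a set $\mathcal C$ is at chance up to exponent $\inf_{u\in\mathcal C}\mathcal E_\alpha(u)$.*

The proof is in Appendix A. Its key step bounds the accuracy of an arbitrary classifier, against all teachers at once, in terms of a subspace of bounded dimension.

### 3.1 Primitives Pre-training

*Timescale of one primitive.* Between rewards, noise makes the student diffuse on the sphere. Learning starts when the student reaches an overlap at which rewards arrive faster than the noise erases them.

**Theorem 2.** *Train the noisy student on one primitive, with overlap $R$. Let $\sigma_w^2=e^{-sN+o(N)}$, where $0<s<\alpha\log2$. Define $r_s\in(0,1)$ by $c(r_s)=s$, and put*

$$\tau(s)=s+I(r_s)=s-\log\sin\big(\pi e^{-s/\alpha}\big).\tag{3}$$

*After $e^{aN+o(N)}$ episodes, $R\to0$ in probability if $a<\tau(s)$, and $R\to1$ in probability if $a>\tau(s)$.*

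See Appendix C.1. Since $\tau(s)=c(r_s)+I(r_s)$, the minimum of $\tau$ is exactly $\mathcal E_\alpha^{\rm prim}$. It is attained at $s_\star=c(\cos\theta)$, where $\theta\in(0,\pi/2)$ solves $(\pi-\theta)\cot\theta=\alpha$.

*Timescale of composition.* Once the primitives are known, only a $K$-dimensional search remains. Let $v_{\min}=\min_kv_k^*$ and $\rho_1=1-v_{\min}^2/8$.

**Theorem 3.** *Let $\sigma_w^2=e^{-sN+o(N)}$ and $\sigma_v^2=e^{-s_vN+o(N)}$, with $0<s_v<\min\{s,c(\rho_1)\}$. Start from any context $v$ and from weights with $\min_kR_k\to1$ in probability. Then rule (1), run on the target, learns within exponent $s_v$.*

See Appendix C.2. The exponent $s_v$ can be arbitrarily small, whatever the initial context. No weights are frozen in this phase.

*Total training time.* Theorems 2 and 3 give the first claim below, and Theorem 1 gives the second.

**Corollary 4.** *Fix $\delta>0$, take $s=s_\star$, and choose $s_v$ as in Theorem 3. Pre-train the noisy student on each primitive for $\lceil e^{(\mathcal E_\alpha^{\rm prim}+\delta)N}\rceil$ episodes, then train it on the target. This protocol learns within exponent $\mathcal E_\alpha^{\rm prim}+\delta$. Every reactive protocol, with any curriculum, is at chance up to exponent $\mathcal E_\alpha^{\rm prim}$.*

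### 3.2 Vanilla Training

**Theorem 5.** *Every reactive vanilla protocol is at chance up to exponent $\mathcal E_\alpha(v^*)$. For every $\delta>0$, some reactive vanilla protocol learns within exponent $\mathcal E_\alpha(v^*)+\delta$. Moreover,*

$$\mathcal E_\alpha^{\rm prim}<\mathcal E_\alpha(v^*)<\alpha\log2.\tag{4}$$

The first claim is a case of Theorem 1. The others are proved in Appendix D.

*Dependence on the context.* The minimum of $\sum_kI(r_k)$ subject to $|v^*\circ r|=\rho$ is the rate–distortion function, at distortion $1-\rho^2$, of independent Gaussians with variances $v_k^{*2}$. Thus the difficulty of vanilla training depends on how the target's weight is spread over the primitives. The lower bound holds even if the learner knows $v^*$, so the gap in (4) does not require a misaligned initial context.

## 4. Effects of the Curriculum

### 4.1 The Largest Speed-up

For reactive learners, optimal shaping saves a factor whose exponent is $\mathcal E_\alpha(v^*)-\mathcal E_\alpha^{\rm prim}>0$. For equal weights, convexity of $I$ in $r^2$ gives $\mathcal E_\alpha(v^*)=K\mathcal E_{\alpha/K}^{\rm prim}$. Evaluating (2) gives the following optimal times, with rounded bases.

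| $T/N$ | Pre-training, any fixed $K$ | Vanilla, $K=2$ | Vanilla, $K=4$ |
|---|---|---|---|
| 4 | $1.43^T$ | $1.58^T$ | $1.73^T$ |
| 16 | $1.18^T$ | $1.29^T$ | $1.43^T$ |

As $\alpha\to0$ all the bases tend to 2, in agreement with Lee et al.

An unrestricted learner can also exploit correlations among the inputs of one episode. The next theorem limits what it can gain.

**Theorem 6.** *Let $m\ge2$ be an integer.*

1. *Every unrestricted protocol with tasks in $\mathcal C$ is at chance up to exponent $\frac m{m+1}\inf_{u\in\mathcal C}\mathcal E_{\alpha/m}(u)$.*
2. *There is a constant $C_m$ with the following property. If $K\ge C_m\alpha$ and $v^*$ has equal entries, every unrestricted vanilla protocol is at chance up to exponent $\frac{m-1}{m+1}\alpha\log2$.*

**Corollary 7.** *Fix $\varepsilon\in(0,1/2)$.*

1. *Fix $K$ and $v^*$, let $\alpha$ be sufficiently large, and put $n=e^{(\mathcal E^{\rm prim}_\alpha+1)N}$. The pre-trained noisy student learns in $n$ episodes, while every unrestricted vanilla protocol is at chance after $n^{K-\varepsilon}$. Conversely, some vanilla protocol learns in $n^{K+\varepsilon}$ episodes, and every unrestricted protocol is at chance after $n^{1-\varepsilon}$.*
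2. *There are $\alpha$, $K$ and $v^*$ for which the pre-trained noisy student learns in $2^{\varepsilon T}$ episodes, while every unrestricted vanilla protocol is at chance after $2^{(1-\varepsilon)T}$. Conversely, for all $\alpha$, $K$ and $v^*$, some vanilla protocol learns in $2^T$ episodes.*

The proofs are in Appendices A.3 and D.3.

### 4.2 The Need for Noise

Lee et al. treat update noise as a disturbance that shaping helps to withstand. In long episodes, their student needs this noise to obtain the exponential gain above.

**Proposition 8.** *If $\sigma_w=0$, the student is at chance up to exponent $\alpha\log2$, under either curriculum and for any $\sigma_v$.*

*Proof.* Until the first reward, the $w_k$ keep their initial values. Whatever the context, the overlap with the teacher is at most $\max_k|R_k|$ in absolute value, and this tends to 0 in probability. So, with probability tending to 1 over the initial weights and teacher, each such episode is rewarded with probability $2^{-T+o(T)}$. A union bound finishes the proof. ∎

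Too much noise is also harmful, since $\tau(s)\to\infty$ as $s\to0$. Corollary 4 uses much more noise in the context than in the primitives. This is qualitatively the region in which the simulations of Lee et al. favour pre-training.

## 5. When Should Animals Need Shaping?

The model suggests that shaping matters most when the required run of decisions is long relative to the dimension of one cue, and when several cues have comparable weight. Knowing which cues matter does not remove the benefit.

It also suggests that shaping and behavioural variability work together. Variability performs the search for a partly correct policy, and shaping reduces the dimension of that search. This fits the view of variability as exploration (Dhawale et al., 2017). Equation (3) predicts that acquisition is fastest at an intermediate level of variability. These are interpretations of the model, and we have not tested them on data.

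## 6. Discussion

When episode length is proportional to dimension, the curriculum and learning rule of Lee et al., with tuned noise, achieve the best exponent available to reactive protocols. In suitable parameter ranges, even unrestricted learners are exponentially slower without shaping.

Our results identify exponents and leave subexponential factors open. They concern the error of single choices, and the optimal noise is exponentially small and depends on $\alpha$. For unrestricted learners we have not found the exact exponents at fixed $\alpha$ and $K$, or shown that shaping helps for every such pair.

## Appendix A. Lower Bounds

Throughout the appendices, $N$ is sufficiently large. The positive constants $b,C$ may change from line to line. They may depend on fixed parameters, but not on $N$ or on the state of the student.

### A.1 Three lemmas

For a classifier $f$ and a unit vector $U$, write $s_U(x)=\operatorname{sign}(U\cdot x)$ and $A_f(U)=\Pr_x[f(x)=s_U(x)]$.

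**Lemma A.1.** *For every $f:\mathbb R^{KN}\to\{\pm1\}$ and $\varepsilon\in(0,1)$, there is an orthogonal projection $\Pi$ of rank at most $\varepsilon^{-4}$ such that $A_f(U)\le P(|\Pi U|)+\varepsilon$ for all unit $U$.*

*Proof.* Let $x,z$ be independent standard Gaussians. Put $x'=x\cos\varepsilon+z\sin\varepsilon$ and $F(x)=\mathbb E_zf(x')$. Then $\nabla F(x)=\cot\varepsilon\;\mathbb E_z[zf(x')]$, so $|\nabla F|\le1/\varepsilon$. The matrix $M=\mathbb E[\nabla F\nabla F^\top]$ therefore has trace at most $\varepsilon^{-2}$. Let $\Pi$ project onto its eigenvectors with eigenvalue above $\varepsilon^2$. Its rank is at most $\varepsilon^{-4}$.

If $\Pi U=U$ there is nothing to prove. Otherwise let $e=\mathsf n(U-\Pi U)$, $x^\perp=x-(e\cdot x)e$ and $\bar F=\mathbb E[F\mid x^\perp]$. We use three estimates.

- Since $s_U(x)\ne s_U(x')$ with probability $\varepsilon/\pi$, we have $\mathbb E[fs_U]\le\mathbb E[Fs_U]+2\varepsilon/\pi$.
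- The Gaussian Poincaré inequality $\operatorname{Var}\psi\le\mathbb E\psi'^2$, applied along $e$, gives $\mathbb E(F-\bar F)^2\le e^\top Me\le\varepsilon^2$.
- The function $\mathbb E[s_U\mid x^\perp]$ has the sign of $\Pi U\cdot x$. As $|\bar F|\le1$, we get $\mathbb E[\bar Fs_U]\le\mathbb E\big|\mathbb E[s_U\mid x^\perp]\big|=2P(|\Pi U|)-1$.

Together they give $2A_f(U)-1\le2P(|\Pi U|)-1+\varepsilon+2\varepsilon/\pi$. ∎

**Lemma A.2.** *Let $L_1,\dots,L_K\subset\mathbb R^N$ be fixed subspaces of even dimension $d$, with $2\le d<N-2$. Let $r_k$ be the length of the projection of $w_k^*$ onto $L_k$. For every task $u$ and every $\alpha>0$,*

$$\mathbb E\,P(|u\circ r|)^{\alpha N}\le N^{Kd/2}e^{-(N-d-2)\mathcal E_\alpha(u)}.$$

*Proof.* Put $N'=N-d-2$. By $P\le1$ and (2),

$$P(|u\circ r|)^{\alpha N}\le e^{-N'c(|u\circ r|)}\le e^{-N'\mathcal E_\alpha(u)}\prod_k(1-r_k^2)^{-N'/2}.$$

The $r_k^2$ are independent $\mathrm{Beta}(d/2,(N-d)/2)$ variables, so

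$$\mathbb E(1-r_k^2)^{-N'/2}=\frac{\Gamma(N/2)}{\Gamma(d/2+1)\,\Gamma((N-d)/2)}\le N^{d/2}.\qquad∎$$

**Lemma A.3.** *Suppose that every fixed task and policy available to a protocol is rewarded with probability at most $\bar p$, averaged over the teacher and the inputs. If $n\bar p\to0$, then $\epsilon_g(n)\to1/2$ in probability.*

*Proof.* Run a copy of the protocol on the same inputs and randomness, but always report reward 0 to it. The task and policy that the copy selects are independent of the teacher and of the current inputs. With probability at least $1-n\bar p$, none of its first $n$ episodes is entirely correct. On this event the copy and the real run coincide.

The copy's output $f$ is independent of the teacher. Since $\mathbb E[U^*U^{*\top}]\preceq\mathrm{Id}/N$, the projection of Lemma A.1 satisfies $\mathbb E|\Pi U^*|^2\le\varepsilon^{-4}/N$. Applying that lemma to $f$ and to $-f$, with $\varepsilon$ arbitrary, gives $A_f(U^*)\to1/2$ in probability. ∎

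### A.2 Proof of Theorem 1

Fix $u\in\mathcal C$ and functions $f_1,\dots,f_T$. Given the teacher, the reward probability is

$$\prod_tA_{f_t}(U_u^*)\le\frac1T\sum_tA_{f_t}(U_u^*)^T.$$

It therefore suffices to treat a single $f$.

Take $\Pi$ from Lemma A.1 and fix an even $d\ge\varepsilon^{-4}$. Choose $L_k$ of dimension $d$ containing the $k$-th block of every vector in the range of $\Pi$. That range lies in $\bigoplus_kL_k$, so $|\Pi U_u^*|\le|u\circ r|$. Since $P\ge1/2$ on $[0,1]$,

$$A_f(U_u^*)\le(1+2\varepsilon)P(|u\circ r|).$$

By Lemma A.2 we may take

$$\bar p=(1+2\varepsilon)^TN^{Kd/2}\exp\Big(-(N-d-2)\inf_{\mathcal C}\mathcal E_\alpha\Big).$$

For $a<\inf_{\mathcal C}\mathcal E_\alpha$ and small enough $\varepsilon$, we have $e^{aN+o(N)}\bar p\to0$. Lemma A.3 applies. ∎

### A.3 Proof of Theorem 6

Fix a task $u$. Given the inputs $X$ of an episode, let $q_X(y)$ be the probability over the teacher that the correct label sequence is $y$. Let $U^0,\dots,U^m$ be independent teachers for $u$. Let $B$ be the probability, over one input, that they all agree. Any policy has average reward probability at most

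$$
\mathbb E\max_yq_X(y)\le\Big(\mathbb E\sum_yq_X(y)^{m+1}\Big)^{1/(m+1)}=\big(\mathbb EB^T\big)^{1/(m+1)}.\tag{5}
$$

*Part 1.* We have

$$B\le\min_{j\ge1}P(U^0\cdot U^j)\le\prod_{j=1}^mP(U^0\cdot U^j)^{1/m}.$$

Condition on the primitives $w_k^0$ of $U^0$, which makes these factors independent. Choose a plane $L_k$ containing $w_k^0$, and let $r_k$ be the length of the projection of $w_k^j$ onto it. Then $U^0\cdot U^j\le\sum_ku_k^2r_k\le|u\circ r|$. Lemma A.2, with $d=2$ and $\alpha/m$ in place of $\alpha$, gives

$$\mathbb EB^T\le\big(N^Ke^{-(N-4)\mathcal E_{\alpha/m}(u)}\big)^m.$$

Now apply (5) and Lemma A.3.

*Part 2.* The quantity $B$ is a sum of two Gaussian orthant probabilities. It depends continuously on the teachers' Gram matrix near the identity, where it equals $2^{-m}$. Choose $\delta_m>0$ such that $B\le2^{1-m}$ whenever all pairwise overlaps are at most $\delta_m$ in absolute value.

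With equal weights, $U^i\cdot U^j$ is the mean of $K$ independent variables, each distributed as one coordinate of a uniform unit vector. Each is symmetric, with even moments at most those of $\mathcal N(0,1/N)$. A Chernoff bound gives

$$\Pr[|U^i\cdot U^j|>\delta_m]\le2e^{-KN\delta_m^2/2}.$$

If $K\ge2m\alpha/\delta_m^2$, it follows that $\mathbb EB^T\le2\cdot2^{(1-m)T}$. Apply (5) and Lemma A.3 again. ∎

## Appendix B. The Effect of One Episode

Training on a primitive is the case $K=1$, $v=v^*=1$ of the statements below.

**Lemma B.1.** *Let a unit perceptron $U$ play against $U^*$, with overlap $\rho>-1$. Conditionally on reward,*

$$\mathbb Eg=\mu:=\frac{U+U^*}{\sqrt{2\pi}\,P(\rho)}.$$

*Under the same conditioning, $\operatorname{Var}(e\cdot g)\le2/T$ for every unit $e$, and $\mathbb Ee^{\lambda|g|}\le C_\lambda$ for every fixed $\lambda$.*

*Proof.* Given reward, the vectors $z_t=y_tx_t$ are independent Gaussians conditioned on the wedge $\{U\cdot z>0,\ U^*\cdot z>0\}$. The wedge has probability $P(\rho)/2$. By Gaussian integration by parts, the integral of $z$ over it is $(U+U^*)/(2\sqrt{2\pi})$. This gives the mean.

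Take a plane containing $U$ and $U^*$. The conditioning affects only the polar angle in this plane. The squared radius remains $\chi^2_2$, and the orthogonal part remains an independent standard Gaussian. Hence $\mathbb E(e\cdot z_t)^2\le2$, which gives the variance bound.

By convexity in the plane, $T|g|^2$ is stochastically dominated by $\chi^2_{2T+KN}$. Since $KN/T$ is bounded, so are the exponential moments of $|g|$. ∎

Write $\Delta$ for the change in one episode. With $\kappa=1/(\sqrt{2\pi}P(\rho))$, define

$$
\begin{aligned}
D_{R_k}&=\kappa\eta_w\,v_kv_k^*(1-R_k^2),\\
D_h&=\kappa\eta_v\Big(\sum_kv_k^{*2}R_k-\rho h\Big),\\
D_\rho&=\kappa\eta_w\sum_kv_k^2v_k^{*2}(1-R_k^2)+\kappa\eta_v\Big(\sum_kv_k^{*2}R_k^2-\rho^2\Big).
\end{aligned}
$$

**Lemma B.2.** *Let $\sigma_w,\sigma_v$ be exponentially small in $N$. Fix a smooth function $\phi$ on $[-1,1]$ and a constant $\Lambda$. The following hold uniformly over states.*

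*Given reward, for $Z\in\{R_k,h,\rho\}$, the quantity $D_Z$ is bounded and*

$$\mathbb E[N\Delta Z]=D_Z+o(1),\qquad \mathbb Ee^{N\Delta\phi(Z)}=e^{\phi'(Z)D_Z}+o(1).\tag{6}$$

*Given no reward,*

$$\mathbb Ee^{N\Delta\phi(R_k)}=1+\tfrac12\sigma_w^2\Big\{N\big[(1-R_k^2)\phi'(R_k)^2-R_k\phi'(R_k)\big]+O(1)\Big\},\tag{7}$$

$$\mathbb Ee^{\Lambda\Delta h}=1+\tfrac12\sigma_v^2\big\{(1-h^2)\Lambda^2-(K-1)h\Lambda+o(1)\big\},\tag{8}$$

$$\mathbb Ee^{N\Delta\phi(\rho)}=1+O\big(N^2(\sigma_w^2+\sigma_v^2)\big).\tag{9}$$

*Proof.* Let $H$ be the increment in (1), before normalisation, of the weights on which $Z$ depends. On $|H|\le1/2$, the first three derivatives of $Z$ in $H$ have bounded operator norm. Since $|Z|\le1$, for all $H$ we have

$$|\Delta Z|\le C|H|,\qquad|\Delta Z-\nabla Z\cdot H|\le C|H|^2.$$

Given reward, $N|H|$ has bounded exponential moments by Lemma B.1, and its noise part tends to zero. Apart from noise, $N\nabla Z\cdot H$ is a linear functional of $g$ with bounded norm. By Lemma B.1 it concentrates at its value at $g=\mu$, which is bounded.

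To compute this value, note that $\mu_k=\kappa(v_kw_k+v_k^*w_k^*)$. For $R_k$ we obtain

$$\eta_wv_k(w_k^*-R_kw_k)\cdot\mu_k=D_{R_k}.$$

For the coordinate $v_k$, projecting $\eta_v(w_j\cdot\mu_j)_j$ orthogonally to $v$ gives $\kappa\eta_v(v_k^*R_k-\rho v_k)$. The chain rule then gives $D_h$ and $D_\rho$. So $N\Delta Z-D_Z\to0$ in probability, and uniform integrability yields (6).

Given no reward, $H$ is a centred Gaussian. Let $\sigma$ be the largest noise level that enters it. Expand the exponential to second order in $H$. The linear term has mean zero, and the remainder has mean at most

$$CN^3\,\mathbb E\big[|H|^3e^{CN|H|}\big]=O(N^3\sigma^3)=o(\sigma^2).$$

The quadratic term is $O(N^2|H|^2)$, which proves (9).

For noise on a single unit sphere in $\mathbb R^\ell$, the mean of the quadratic term is half the coordinate variance times the spherical Laplacian. For a function $\psi$ of one coordinate $z$, this Laplacian is $(1-z^2)\psi''-(\ell-1)z\psi'$. Taking $\ell=N$ with variance $\sigma_w^2/N$ gives (7). Taking $\ell=K$ with variance $\sigma_v^2$ gives (8). ∎

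## Appendix C. Learning Dynamics of the Noisy Student

One-step expectations below are conditional on the teacher and the past.

**Lemma C.1.**

1. *If $0\le F\le M$ and $\mathbb E\Delta F\ge b$ before a stopping time $\nu$, then $\mathbb E\nu\le M/b$.*
2. *Let $\Lambda>0$, $\beta\ge0$ and $Z_0\ge1-\gamma$. Suppose that $\mathbb Ee^{-\Lambda N\Delta Z}$ is always at most $C$, and is at most $1+\beta$ when $Z\in[1-2\gamma,1-\gamma]$. Then*

$$\Pr\Big[\min_{j\le n}Z_j<1-2\gamma\Big]\le(1+\beta)^n(1+Cn)e^{-\Lambda N\gamma}.$$

*Proof.* For part 1, summing increments gives $b\,\mathbb E(\nu\wedge n)\le M$ for all $n$.

For part 2, stop $F=e^{\Lambda N(1-\gamma-Z)}$ when $Z$ first falls below $1-2\gamma$. Since $F\le1$ when $Z\ge1-\gamma$, the stopped process satisfies $\mathbb EF_{j+1}\le(1+\beta)\mathbb EF_j+C$. At stopping, $F\ge e^{\Lambda N\gamma}$. Apply Markov's inequality. ∎

For our order parameters, the bound by $C$ in part 2 always holds by Lemma B.2.

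### C.1 Proof of Theorem 2

Write $\sigma=\sigma_w$ and $n=e^{aN+o(N)}$. Let $p=P(R)^T$ be the reward probability. We always have $p\le e^{-Nc(R)}$, and $p\ge\frac12e^{-Nc(R)}$ for $R\ge0$. The function $c$ is strictly decreasing.

*Before the threshold.* Let $a<\tau(s)$. Choose $r\in(0,r_s)$ and $\lambda\in(0,1)$ such that $a<s+\phi(r)$, where

$$\phi(R)=-\tfrac12\log(1-\lambda R^2).$$

The square bracket in (7) equals

$$-\frac{\lambda(1-\lambda)R^2}{(1-\lambda R^2)^2}.$$

Let $F=e^{N\phi(R)}$, and let $\nu$ be the first time that $R\ge r$. Before $\nu$ we have $p=o(\sigma^2)$, because $c(r)>s$. So (6) and (7) give

$$\mathbb E\Delta F\le\sigma^2(C-bNR^2)F\le-\sigma^2F+C'\sigma^2.\tag{10}$$

The second inequality holds because $F$ is bounded on the set $bNR^2\le C+1$.

The initial value $F_0$ is bounded in probability, since $\mathbb E[NR_0^2]=1$ and $\phi(R)\le CR^2$. Condition on it. Summing (10) gives

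$$\Pr[\nu\le n]\le(F_0+C'\sigma^2n)e^{-N\phi(r)}\to0.$$

Iterating (10) also gives $\mathbb E[F_n\mathbf 1_{\nu>n}]\le\max(F_0,C')$. Hence $F_n$ is bounded in probability, and $R_n\to0$.

*Crossing the barrier.* Let $a>\tau(s)$. Choose $r\in(r_s,1)$ and $\delta>0$ with $s+I(r)+\delta<a$. Take a smooth $\phi$ such that

- $\phi'>0$ on $[-1,1]$;
- $\phi'(R)>R/(1-R^2)$ on $[0,r]$;
- $\phi(1)-\phi(-1)\le I(r)+\delta$.

Such a function exists because $R/(1-R^2)$ has integral $I(r)$ over $[0,r]$. The square bracket in (7) is now bounded below by a positive constant on $[-1,r]$.

Fix $\gamma>0$ with $1-2\gamma>r$, and put $F=e^{N\phi(R)}$. Write

$$\mathbb E\Delta F/F=pX+(1-p)Y,$$

where $X$ and $Y$ are the mean relative increments with and without reward. On $[-1,1-\gamma]$, $p\to0$ uniformly. There are three cases.

- If $R\le0$, then $Y\ge bN\sigma^2$ and $pX\ge-2^{-T}=-o(\sigma^2)$.
- If $0\le R\le r$, then $Y\ge bN\sigma^2$, and $X\ge0$ by (6).
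- If $r\le R\le1-\gamma$, then $X\ge b$ and $Y\ge-CN\sigma^2$. Also $p/(N\sigma^2)\to\infty$, because $c(r)<s$.

In every case $\mathbb E\Delta F\ge\sigma^2F\ge\sigma^2e^{N\phi(-1)}$. By Lemma C.1(1), the mean time to reach $R\ge1-\gamma$ is at most

$$\sigma^{-2}e^{N(I(r)+\delta)}=o(n).$$

*Staying near the teacher.* Fix $\Lambda>a/\gamma$. On $[1-2\gamma,1-\gamma]$, equations (6) and (7) give

$$\mathbb Ee^{-\Lambda N\Delta R}\le1-bp+CN\sigma^2\le1.$$

Apply Lemma C.1(2) from the hitting time. With probability tending to 1, $R$ stays at least $1-2\gamma$ for the next $n$ episodes. As $\gamma$ can be arbitrarily small, $R_n\to1$. ∎

### C.2 Proof of Theorem 3

Let $n=e^{aN+o(N)}$ with $a>s_v$. Choose $s'$ with $s_v<s'<\min\{a,s,c(\rho_1)\}$, and put $n_1=\lceil e^{s'N}\rceil$. Take any $\gamma>0$ small enough that $c(1-14\gamma)<s_v$. In particular $1-14\gamma>\rho_1$.

We have $|v_kR_k-v_k^*|\le|U-U^*|=\sqrt{2(1-\rho)}$. Therefore

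$$\rho\ge\rho_1\quad\Longrightarrow\quad v_kR_k\ge v_{\min}/2\ \text{ for all }k.\tag{11}$$

*Step 1: the primitives survive for $n_1$ episodes.* Fix $\Lambda>a/\gamma$, and suppose $R_k\in[1-2\gamma,1-\gamma]$. If $\rho\ge\rho_1$, then (11) gives $D_{R_k}\ge b$. By (6), the mean of $e^{-\Lambda N\Delta R_k}$ given reward is then at most 1. If $\rho<\rho_1$, a reward has probability at most $e^{-Nc(\rho_1)}$. In both cases, using (7),

$$\mathbb Ee^{-\Lambda N\Delta R_k}\le1+\beta,\qquad\beta=C\big(N\sigma_w^2+e^{-Nc(\rho_1)}\big).$$

Since $n_1\beta\to0$, Lemma C.1(2) shows that, with probability tending to 1, all $R_k$ stay at least $1-2\gamma$ up to time $n_1$.

*Step 2: the context is found.* Let $\nu$ be the first time that $h\ge1-5\gamma$ or some $R_k<1-2\gamma$. Whenever all $R_k\ge1-2\gamma$, we have $|\rho-h|\le2\gamma$. Before $\nu$ we thus have $\rho\le1-3\gamma$, so the reward probability is $o(1)$.

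Choose $\Lambda'>0$ such that $(1-h^2)\Lambda'>(K-1)h$ on $[-1,1-5\gamma]$, and put $G=e^{\Lambda'h}$. By (8), an unrewarded episode before $\nu$ increases $G$ by at least $b\sigma_v^2$ in mean. For rewarded episodes there are two cases.

- If $0\le h\le1-5\gamma$, then $\sum_kv_k^{*2}R_k-\rho h\ge1-h^2-4\gamma\ge\gamma$. By (6) and Jensen's inequality, $G$ does not decrease in mean.
- If $h<0$, then $\rho\le2\gamma<\rho_1$. A reward then has probability $o(\sigma_v^2)$.

Thus $\mathbb E\Delta G\ge b\sigma_v^2$ before $\nu$, and Lemma C.1(1) gives $\mathbb E\nu\le C\sigma_v^{-2}=o(n_1)$. Combining this with Step 1, the student reaches $\rho\ge1-7\gamma$ by time $n_1$ with probability tending to 1.

*Step 3: the solution is retained.* Suppose $\rho\in[1-14\gamma,1-7\gamma]$. By (11), $v_k^2\ge v_{\min}^2/4$ for all $k$. The two quantities

$$\sum_kv_k^{*2}(1-R_k^2)\qquad\text{and}\qquad\sum_kv_k^{*2}R_k^2-\rho^2$$

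are nonnegative, the second by Cauchy–Schwarz. Their sum is $1-\rho^2$. Hence $D_\rho\ge b$. By (6) and (9),

$$\mathbb Ee^{-\Lambda N\Delta\rho}\le1-be^{-Nc(1-14\gamma)}+CN^2(\sigma_w^2+\sigma_v^2)\le1.$$

Apply Lemma C.1(2) with $7\gamma$ in place of $\gamma$. With probability tending to 1, $\rho\ge1-14\gamma$ at time $n$. As $\gamma$ can be arbitrarily small, $\epsilon_g(n)=1-P(\rho)\to0$. ∎

## Appendix D. Vanilla Learning Time and the Size of the Gap

### D.1 Comparison of the exponents

The minimum in (2) is attained, since $I(r)\to\infty$ as $r\to1$. At $r=(t,\dots,t)$ the objective is

$$\alpha\log2+c'(0)t+O(t^2),\qquad c'(0)<0.$$

So $\mathcal E_\alpha(u)<\alpha\log2$, and every minimiser is nonzero.

For all $u$ and $r$,

$$\sum_kI(r_k)\ge I\big(\max_kr_k\big)\ge I(|u\circ r|).$$

Hence $\mathcal E_\alpha(u)\ge\mathcal E_\alpha^{\rm prim}$, with equality at $u=e_k$.

Now let $u=v^*$ and let $r$ be a minimiser. If two entries of $r$ are nonzero, the first inequality above is strict. If only $r_k$ is nonzero, the second is strict, because $v_k^*<1$. This proves (4).

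### D.2 A vanilla learner with the optimal exponent

Fix $\delta>0$. Let $r$ minimise (2) for $u=v^*$, and put $J=\sum_kI(r_k)$ and $\rho_0=|v^*\circ r|>0$.

Draw a candidate $U=(v_1w_1,\dots,v_Kw_K)$ with $v,w_1,\dots,w_K$ independent and uniform on their spheres. Suppose $R_k\ge r_k$ for all $k$, and $v$ is within $\delta'$ of $(v^*\circ r)/\rho_0$. Then $\rho\ge\rho_0-\delta'$. For small fixed $\delta'$, this shows that

$$\Pr[c(\rho)\le c(\rho_0)+\delta]\ge e^{-NJ-o(N)}.$$

The learner draws $\lceil e^{N(J+\delta)}\rceil$ independent candidates and plays each for $\lceil e^{N(c(\rho_0)+2\delta)}\rceil$ episodes. With probability tending to 1, some candidate earns at least $N$ rewards. Let $U$ be the first such candidate, and let $\bar g$ be the mean of $g$ over its first $N$ rewarded episodes.

Condition on the teacher, the candidates and all reward indicators. These $N$ vectors are then independent, with the law in Lemma B.1. So $\mathbb E|\bar g-\mu|^2\le C/N$. If $\theta$ is the angle between $U$ and $U^*$, then

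$$|\mu|=\frac{2\cos(\theta/2)}{\sqrt{2\pi}\,(1-\theta/\pi)}\ge\sqrt{2/\pi}.$$

Hence $\hat e=\mathsf n(\bar g)$ satisfies $|\hat e-\mathsf n(U+U^*)|\to0$ in probability.

Reflecting $U$ about the axis $U+U^*$ gives $U^*$. The learner therefore outputs the perceptron

$$\hat U=2(\hat e\cdot U)\hat e-U,$$

and $|\hat U-U^*|\to0$ in probability. It uses $e^{N(\mathcal E_\alpha(v^*)+3\delta)+o(N)}$ episodes. Since $\delta$ is arbitrary, Theorem 5 follows. ∎

### D.3 Proof of Corollary 7

For fixed $v^*$ and $\alpha\to\infty$, we claim that

$$\mathcal E_\alpha(v^*)=K\log\alpha+O(1),\qquad\mathcal E_\alpha^{\rm prim}=\log\alpha+O(1).\tag{12}$$

For the upper bound, take every $r_k=\cos(1/\alpha)$ in (2).

For the lower bound, let $\theta=\arccos|v^*\circ r|$. Then $v_k^{*2}(1-r_k^2)\le\sin^2\theta\le\theta^2$, so $I(r_k)\ge\log(v_k^*/\theta)$. Also $c(\cos\theta)\ge\alpha\theta/\pi$. Minimising over $\theta>0$ gives

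$$\mathcal E_\alpha(v^*)\ge\sum_k\log v_k^*+K\log\frac{e\alpha}{\pi K}.$$

The same computation with $K=1$ gives the second estimate in (12).

*Part 1.* Fix $m$ with $K/(m+1)<\varepsilon$. By (12), Theorem 6(1) gives the exponent $\frac m{m+1}K\log\alpha+O(1)$ for vanilla protocols, and $\frac m{m+1}\log\alpha+O(1)$ for all protocols. The exponent of $n$ is $\log\alpha+O(1)$, so both lower bounds follow for large $\alpha$. The two upper bounds follow from Corollary 4 and Theorem 5.

*Part 2.* By (12), choose $\alpha$ with $\mathcal E_\alpha^{\rm prim}<\varepsilon\alpha\log2$. Choose $m$ with $\frac{m-1}{m+1}>1-\varepsilon$, then take $K\ge\max\{2,C_m\alpha\}$ and equal weights. Corollary 4 gives the upper bound, and Theorem 6(2) gives the lower bound. The converse follows from Theorem 5, since $\mathcal E_\alpha(v^*)<\alpha\log2$. ∎
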